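# Nearly Uniform Rerandomization from Any Search Algorithm: A Black-Box Reduction for Equal Arms and Regular Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerandomization calls for a uniform draw from the treatment assignments whose covariate imbalance is at most a threshold $a$. Search algorithms reach much smaller thresholds than rejection sampling, but the distribution of their output is usually unknown. We show that near-uniformity can be restored without knowing that distribution. Consider $n$ units, two equal arms, $p$ covariates and $a\le1$. Let $\Lambda$ bound both $p\log(n/a)$ and the norms of the standardized covariates, and assume a quantitative non-lattice condition. Suppose that some algorithm balances $m\le n/\Lambda^{O(1)}$ independent Gaussian units to threshold $a$ with probability $\rho\ge e^{-\Lambda}$. We construct a sampler that calls it $O(1/\rho)$ times on average and is within $\Lambda^{O(1)}\sqrt{m/n}$ of classical rerandomization in total variation. The guarantee holds for each fixed covariate matrix meeting these conditions and needs no mixing assumption. Consequently, for Gaussian covariates with $p\log(n/a)=n^{o(1)}$, finding one acceptable assignment and sampling one nearly uniformly become possible in polynomial time at the same sample-size exponent.

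## 1 Introduction

Complete randomization balances covariates on average, but a single draw can leave the two arms quite different. Rerandomization (Morgan and Rubin, 2012) conditions the draw on a small Mahalanobis distance. The resulting design is the uniform distribution on the acceptable assignments, and its inferential theory is a theory of that distribution (Li et al., 2018; Wang and Li, 2022).

Smaller thresholds give better balance, but the cost of rejection sampling is the reciprocal of the acceptance probability. A randomization test pays this cost again for every reference draw. Many faster procedures therefore search directly for an acceptable assignment. Examples include pair switching (Krieger et al., 2019; Zhu and Liu, 2023), optimization heuristics (Lu et al., 2023), Langevin dynamics (Ribeiro Junior, 2026) and differencing (Karmarkar and Karp, 1982; Turner et al., 2020). These procedures do not come with a guarantee of uniformity.

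The work closest to ours is Lu, Zhang and Zhu (2026), who propose to keep a fast search and correct its distribution. Their pair-switching Metropolis–Hastings chain has an explicit stationary law, which an acceptance step turns into the uniform law. The correction is specific to that chain. Its finite-time guarantee depends on a spectral gap that they do not bound, and the fast version of their method is supported by experiments.

Their proposal raises a general question: can every search algorithm be corrected, or does uniformity have a computational price of its own? Reweighting cannot answer it, because a deterministic algorithm returns only one assignment. In a neighboring problem, the symmetric binary perceptron, there is evidence that sampling is harder than search (El Alaoui and Gamarnik, 2024).

We make two contributions, both for equal arms and $a\le1$.

First, we give a black-box correction (Theorem 3.3). It applies to every covariate matrix that satisfies a norm bound and a non-lattice condition, and to every algorithm that succeeds on Gaussian inputs with non-negligible probability. Suppose that $p$, $\log(1/a)$ and the regularity parameter are polylogarithmic in $n$. Then an algorithm that balances $n/\mathrm{polylog}(n)$ units with constant probability yields a nearly uniform sampler for $n$ units at the same threshold. On average the sampler needs a constant number of calls and nearly linear additional time. The search algorithm may be deterministic, and may even have been written with knowledge of the potential outcomes.

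Second, we deduce that search and nearly uniform sampling have the same polynomial-time threshold for Gaussian covariates with $p\log(n/a)=n^{o(1)}$ (Corollary 4.3). The threshold is measured by the exponent of the required sample size. Its location is unknown, but within this range any improvement in search is also an improvement in sampling.

The construction groups units into small signed bundles and lets the search algorithm choose only the sign of each bundle. The main new step is a way to draw a bundle so that its sum is almost exactly Gaussian, and the expected sign of each unit, given that sum, is almost exactly *linear* in it. The search algorithm's influence on individual units then adds up to a linear function of the total of the signed sums. That total is the quantity it must make small.

Section 2 sets up the problem. Section 3 builds the sampler in three steps and states the main theorem. Section 4 gives its consequences, and Section 5 discusses its limits. Proofs are in Appendix A, and further related work is in Appendix B.

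## 2 Preliminaries

### 2.1 Potential Outcomes and Classical Rerandomization

There are $n=2N$ units, of which $N$ are treated. Unit $i$ has covariates $X_i\in\mathbb R^p$, potential outcomes $Y_i(1),Y_i(0)$ and treatment indicator $W_i$. Covariates and potential outcomes are fixed unless stated otherwise. Assume that the sample covariance $S_{XX}$, with divisor $n-1$, is nonsingular, and put $Z_i=S_{XX}^{-1/2}(X_i-\overline X)$. The Mahalanobis distance is
$$
M(W)=\frac1n\Big\|\sum_{i=1}^n(2W_i-1)Z_i\Big\|^2 .
$$
Fix $0<a\le1$, and let $\mathcal W_a$ be the set of equal splits with $M(W)\le a$. Classical rerandomization draws from $\mathrm{Unif}(\mathcal W_a)$. Write $p_a$ for the exact probability of $\mathcal W_a$ under complete randomization.

We generate assignments in pairs. For a uniformly random permutation $\pi$, called the *pairing*, set
$$
v_i=Z_{\pi(2i-1)}-Z_{\pi(2i)},\qquad D(y)=\sum_{i=1}^Ny_iv_i\quad(y\in\mathbb Z^N).
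$$
A vector $x\in\{\pm1\}^N$ treats the first member of pair $i$ if $x_i=1$, and the second otherwise. Independent uniform $\pi$ and $x$ give complete randomization. The assignment is acceptable exactly when $\|D(x)\|\le R$, where $R=\sqrt{na}$.

### 2.2 Solvers and Regular Covariates

**Definition 2.1.** A *solver of size $m$* is a possibly randomized algorithm that maps $g_1,\dots,g_m\in\mathbb R^p$ to signs $\sigma\in\{\pm1\}^m$, with no memory between calls. It has *accuracy $a$ with probability $\rho$* if, for independent $\mathcal N(0,I_p)$ inputs,
$$
\mathbb P\Big(\Big\|\sum_j\sigma_jg_j\Big\|^2\le2ma\max_j\|g_j\|^2\Big)\ge\rho .
$$

Any procedure that finds an equal split of $m$ Gaussian units with $M\le a$, with probability $\rho$, qualifies. Indeed, the sample covariance of its inputs has norm at most $2\max_j\|g_j\|^2$.

**Definition 2.2.** The covariates are *$\Lambda$-regular at threshold $a$* if

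- **(R1)** $p\log(n/a)\le\Lambda$ and $\max_i\|Z_i\|\le\Lambda$;
- **(R2)** $\big|n^{-1}\sum_i e^{\mathrm i\xi^\top Z_i}\big|\le1-\Lambda^{-3}$ whenever $\Lambda^{-1}\le\|\xi\|\le n^2/a$.

Condition (R2) is a finite-population form of Cramér's condition. It says that no projection of the covariates is concentrated on a lattice at the scales that matter. Proposition 4.1 verifies both conditions for common continuous distributions.

We count operations on real numbers at unit cost, including elementary functions and draws from standard distributions.

## 3 Method

Throughout this section the covariates are $\Lambda$-regular at threshold $a$. We assume that $m\ge2$ and
$$
\Lambda\ge C,\qquad \varepsilon:=\Lambda^C\sqrt{m/n}\le1, \tag{1}
$$
where $C$ is a sufficiently large absolute constant. The notation $\widetilde O(t)$ denotes a quantity of norm at most $\Lambda^ct$, for an absolute constant $c$ that does not depend on $C$. Set
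$$
r=\Lambda^{14},\qquad\lambda=\Lambda^{22},\qquad\delta=a/n,
$$
and let $\varphi$ be the density of $\mathcal N(0,\lambda I_p)$.

A *pool* is a set $P$ of pairs that have not yet been used. Write $\Sigma_P=\sum_{i\in P}v_iv_i^\top$. Call $P$ *good* if

- **(G1)** $\|\Sigma_P-nI\|\le n\Lambda^{-3}$;
- **(G2)** $\sum_{i\in P}(1-\cos\xi^\top v_i)\ge n\Lambda^{-7}$ whenever $\Lambda^{-3}\le\|\xi\|\le n^2/a$.

Lemma A.1 shows that all pools met by the sampler are good with overwhelming probability. Our subroutines may report failure, so their output densities can have total mass less than one.

### 3.1 Bundles with Linear Response

A *bundle* is a sparse vector $y\in\{0,\pm1\}^N$ together with a slightly noisy record $S$ of its sum $D(y)$. We draw a target $\mu$, bias the signs so that the sum has mean $\mu$, and then use an acceptance step to cancel the density of $\mu$.

> **Algorithm 1: Drawing a Bundle**
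>
> **Input:** a pool $P$ satisfying (G1). Make up to $\lceil\Lambda^2\rceil$ independent trials.
>
> 1. Draw $\mu\sim\mathcal N(0,\lambda I_p)$ and $K\sim\mathrm{Poisson}(r|P|/n)$. Discard the trial if $\|\mu\|>2\Lambda^{12}$ or $K>r$.
> 2. Draw $K$ indices independently and uniformly from $P$. Give each drawn index $i$ an independent sign with mean $(n/r)\,v_i^\top\Sigma_P^{-1}\mu$. Let $y_i$ be the sum of the signs given to $i$.
> 3. Draw $G\sim\mathcal N(0,I_p)$ and set $S=D(y)+\delta G$.
> 4. Discard the trial if an index is repeated, $\|G\|>\Lambda$, $\|S-\mu\|>\Lambda^9$ or $\|S\|>\Lambda^{12}$.
> 5. Accept with probability $\exp\{(\|\mu\|^2-\|S\|^2)/(2\lambda)-1\}$.
>
> **Output:** the first accepted $(S,y)$, or failure if there is none.

**Theorem 3.1.** *For a good pool $P$, the output of Algorithm 1 has density $\varphi(s)\nu_{P,s}(y)$ on $\|s\|\le\Lambda^{12}$, where $\nu_{P,-s}(-y)=\nu_{P,s}(y)$. For every such $s$,*

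1. $\sum_y\nu_{P,s}(y)=1+\widetilde O(1/n)$;
2. $\sum_{i\in P}\big|\sum_y\nu_{P,s}(y)y_i-v_i^\top\Sigma_P^{-1}s\big|=\widetilde O(1/n)$;
3. $\nu_{P,s}\{y:T\subseteq\operatorname{supp}y\}\le(4r/n)^{|T|}$ *for every nonempty* $T\subseteq P$.

Part 1 gives the solver the input distribution on which it works. Part 2 is the linear response. Part 3 says that the sum reveals little about which pairs were used. The bounds must hold for every $s$, because the solver selects among exponentially many sign patterns.

### 3.2 Sequential Rejection Sampling

Most pairs belong to no bundle. We sign them in one pass, so that their sum can serve as one more Gaussian input.

Relabel the pairs of $P$ as $1,\dots,|P|$, put $\zeta=4\Lambda^2/\lambda$, and define
$$
Q_i=\Big(\lambda I+\frac1{1-\zeta}\sum_{l>i}v_lv_l^\top\Big)^{-1},\qquad
H_i(z)=\det(\lambda Q_i)^{(1-\zeta)/2}e^{-z^\top Q_iz/2}.
$$
Let $V$ be the volume of the ball of radius $R^+=(1+1/p)R$, and put $\beta=(2\pi n)^{p/2}/(2V)$.

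> **Algorithm 2: Signing the Remaining Pairs**
>
> **Input:** a pool $P$ satisfying (G1).
>
> 1. Draw $z_0$ uniformly from $\{\|z\|\le R^+\}$. Continue with probability $\frac12(n/\lambda)^{p/2}H_0(z_0)$, and otherwise fail.
> 2. For $i=1,\dots,|P|$, choose $y_i=\pm1$ with probability $H_i(z_{i-1}\pm v_i)/\{2H_{i-1}(z_{i-1})\}$, and fail with the remaining probability. Set $z_i=z_{i-1}+y_iv_i$.
>
> **Output:** $S=z_{|P|}$ and $y$, extended by zero outside $P$.

**Theorem 3.2.** *If $P$ satisfies (G1), all probabilities in Algorithm 2 are valid. Its output has density*
$$
\beta\,2^{-|P|}\varphi(s)\,\mathbb I\{\|D(y)-s\|\le R^+\},\qquad y\in\{\pm1\}^P .
$$

### 3.3 From Search to Sampling

For $\mathbf s=(s_1,\dots,s_m)$, write $t_j=s_1+\dots+s_j$, with $t_0=0$. Let $\mathcal G$ be the set of sequences satisfying
$$
\max_j\|s_j\|\le\Lambda^{12},\qquad\|t_m\|\le\Lambda^{12}\sqrt{2ma},\qquad\max_j\|t_j\|\le\Lambda^{14}\sqrt m .
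$$

> **Algorithm 3: Black-Box Rerandomization**
>
> **Input:** the covariates, $a$, $\Lambda$, and a solver of size $m$. Repeat independent rounds. Abandon a round if a pool violates (G1), a subroutine fails, or a check fails.
>
> 1. Draw a pairing and set $P_0=\{1,\dots,N\}$.
> 2. For $j=1,\dots,m-1$, run Algorithm 1 on $P_{j-1}$ to obtain $(S_j,y^j)$. Set $P_j=P_{j-1}\setminus\operatorname{supp}y^j$.
> 3. Run Algorithm 2 on $P_{m-1}$ to obtain $(S_m,y^m)$.
> 4. Give the vectors $S_j/\sqrt\lambda$ to the solver in uniformly random order. Let $\sigma_j$ be the sign it assigns to $S_j/\sqrt\lambda$.
> 5. Check that $(\sigma_1S_1,\dots,\sigma_mS_m)\in\mathcal G$.
> 6. Set $x=\sum_j\sigma_jy^j$ and check that $\|D(x)\|\le R$.
>
> **Output:** the assignment $W$ given by the pairing and $x$ in the first completed round.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let the arms be equal, let $0<a\le1$, and let the covariates be $\Lambda$-regular at threshold $a$. Suppose that a solver of size $m\ge2$ has accuracy $a$ with probability $\rho\ge e^{-\Lambda}$, and that (1) holds. Then $\mathcal W_a$ is nonempty, and the output of Algorithm 3 satisfies*
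$$
d_{TV}\big(\operatorname{Law}(W),\mathrm{Unif}(\mathcal W_a)\big)\le\Lambda^C\sqrt{m/n}.
$$
*The expected number of rounds is at most $100/\rho$. Each round makes at most one solver call and uses at most $n\Lambda^C$ other operations.*

The acceptance probability $p_a$ does not multiply the running time. Apart from the solver, the cost depends on the threshold only through $\Lambda$.

The covariates and potential outcomes are constants in the theorem, so the solver may depend on them arbitrarily. It must not see the sampler's random choices, other than through its input.

## 4 Applications

### 4.1 Random Covariates

Call a distribution on $\mathbb R^p$ *$B$-nice* if it has nonsingular covariance and, after standardization, every unit projection $U$ has density at most $B$ and satisfies $\mathbb P(|U|>t)\le2e^{-t/B}$. Gaussian distributions, and more generally all nondegenerate log-concave distributions, are $B$-nice for an absolute constant $B$.

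**Proposition 4.1.** *Fix $B\ge1$, and let the $X_i$ be independent draws from a $B$-nice distribution. There is a constant $C_B$ such that, if $a\le1$ and $C_B\,p\log(n/a)\le\Lambda\le n^{1/10}$, the covariates are $\Lambda$-regular at threshold $a$ with probability tending to one.*

**Corollary 4.2.** *Take equal arms and covariates as in Proposition 4.1, with $a\le1$ and $p\log(n/a)=n^{o(1)}$. Fix $\eta>0$. Suppose that a solver of size $2\le m\le n^{1-\eta}$ runs in time $T$ and has accuracy $a$ with probability $\rho\ge n^{-O(1)}$. Then, with probability tending to one over the covariates, Algorithm 3 has total variation error at most $n^{-\eta/2+o(1)}$ and expected running time $O\{(T+n^{1+o(1)})/\rho\}$.*

### 4.2 Equality of the Computational Thresholds

Fix a sequence of dimensions and thresholds $(p_k,a_k)$. For $\alpha>0$, consider experiments with equal arms, $n=2\lceil k^\alpha\rceil$ independent Gaussian units, dimension $p_k$ and threshold $a_k$. Define two exponents, with $\inf\emptyset=\infty$.

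- $\alpha_{\rm search}$ is the infimum of the $\alpha$ for which some polynomial-time algorithm finds an acceptable assignment with probability at least $1/2$, for all large $k$.
- $\alpha_{\rm sample}$ is the infimum of the $\alpha$ for which, with probability tending to one over the covariates, the acceptable set is nonempty and some fixed polynomial-time algorithm samples from it within $o(1)$ of uniform in total variation.

**Corollary 4.3.** *If $a_k\le1$ and $p_k\log(k/a_k)=k^{o(1)}$, then $\alpha_{\rm search}=\alpha_{\rm sample}$.*

For example, take fixed $p$ and $a_k=\exp(-\log^bk)$ with $b>1$. In terms of the sample size, this threshold is $\exp\{-(\alpha^{-b}+o(1))\log^bn\}$. The two problems therefore agree even in the best leading constant of the exponent.

This is the relevant range for one covariate. Differencing reaches $\exp(-c\log^2n)$ in polynomial time. Vafa and Vaikuntanathan (2025) rule out $\exp(-\log^{3+\eta}n)$ under a subexponential lattice hardness assumption.

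### 4.3 Inference

Under Theorem 3.3, for every table of potential outcomes, the coverage of any confidence interval and the rejection probability of any test differ by at most $\varepsilon$ from their values under classical rerandomization. If a randomization test also uses $L$ independent reference draws from Algorithm 3, the difference is at most $(L+1)\varepsilon$. Such a test is exactly valid under the sharp null, because the observed and reference assignments are exchangeable.

## 5 Conclusion and Discussion

For equal arms and regular covariates, near-uniformity can be added to any search algorithm that works on Gaussian inputs. The cost is a factor $\Lambda^{O(1)}/\varepsilon^2$ in sample size, and no analysis of the algorithm's output distribution is needed. Conversely, hardness of sampling on even one family of regular covariate matrices would imply average-case hardness of the corresponding Gaussian search problem.

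The result has limits. The powers of $\Lambda$ were chosen to keep the proof short and are far too large for experiments of ordinary size, so we report no simulations. The output is nearly uniform, and we do not obtain exact uniformity. Condition (R2) excludes binary and other lattice covariates, and we do not treat unequal arms. When $p\log(n/a)$ is a positive power of $n$, the loss in sample size is polynomial, and Corollary 4.3 makes no claim there.

## Appendix A. Technical Proofs

In Sections A.1–A.4, the constant $C$ is chosen last. By (1), we may therefore assume that $\Lambda$ is large and that $n/m$ exceeds any fixed power of $\Lambda$ that occurs.

A quantity is *negligible* if its absolute value is at most $e^{-c\Lambda^2}$ for an absolute $c>0$. By (R1), $p\le\Lambda$ and $(n/a)^p\le e^\Lambda$. Hence a negligible quantity stays negligible when multiplied by $(n/a)^{O(p)}$. For standard Gaussian $G$, the probability $\mathbb P(\|G\|>\Lambda)\le2^{p/2}e^{-\Lambda^2/4}$ is negligible. We also use $\|v_i\|\le2\Lambda$ throughout.

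### A.1 Two Lemmas on the Pairing

Call a pairing *good* if every pool that omits at most $mr$ pairs is good.

**Lemma A.1.** *The pairing is good except with negligible probability.*

*Proof.* Since $\sum_iZ_i=0$ and $\sum_iZ_iZ_i^\top=(n-1)I$,
$$
\mathbb E\sum_{i=1}^Nv_iv_i^\top=nI,\qquad
\mathbb E\sum_{i=1}^N(1-\cos\xi^\top v_i)=\frac{Nn}{n-1}\Big(1-\Big|\frac1n\sum_{i=1}^ne^{\mathrm i\xi^\top Z_i}\Big|^2\Big).
$$
By (R2), the second expectation is at least $n\Lambda^{-3}/2$ on the annulus $\Lambda^{-1}\le\|\xi\|\le n^2/a$.

We use the bounded-differences inequality for permutations, which follows from Azuma's inequality as in Maurey (1979). If every transposition changes $f(\pi)$ by at most $b$, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2nb^2)}$. The cosine sum and each entry of the matrix sum satisfy this with $b=16\Lambda^2$.

Take $t=n\Lambda^{-5}$ and a union bound over the matrix entries and a $1/n$-net of the annulus. The net has $(n/a)^{O(p)}$ points, and the cosine sum is $n\Lambda$-Lipschitz in $\xi$. Except with negligible probability, the matrix sum is therefore within $n\Lambda^{-4}$ of $nI$, and the cosine sum is at least $n\Lambda^{-3}/4$ on the whole annulus.

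Removing $mr$ pairs changes these sums by at most $4mr\Lambda^2$ and $2mr$. This gives (G1), and (G2) for $\|\xi\|\ge\Lambda^{-1}$. For $\Lambda^{-3}\le\|\xi\|\le\Lambda^{-1}$, use (G1) and $1-\cos u\ge u^2/3$ on $[-2,2]$. ∎

Given the pairing, let $\mathcal A=\{x\in\{\pm1\}^N:\|D(x)\|\le R\}$. Write $\mathbb P_x$ and $\mathbb E_x$ for uniform signs.

**Lemma A.2.** *We have $\beta\le e^\Lambda$. For a good pairing, $\mathbb P_x(\mathcal A)\ge1/(22\beta)$.*

*Proof.* An inscribed cube gives $V\ge(2R/\sqrt p)^p$, so $\beta\le\{\pi p/(2a)\}^{p/2}\le e^\Lambda$.

The characteristic function of $D(x)+\delta G$ is $e^{-\delta^2\|\xi\|^2/2}\prod_i\cos\xi^\top v_i$. On $\|\xi\|\le\Lambda/\sqrt n$, (G1) and Taylor expansion show that it equals $e^{-n\|\xi\|^2/2}\{1+O(1/\Lambda)\}$. Its absolute integral elsewhere is negligible, for the following reasons.

- For $\Lambda/\sqrt n\le\|\xi\|\le\Lambda^{-3}$, it is at most $e^{-n\|\xi\|^2/4}$.
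- For $\Lambda^{-3}\le\|\xi\|\le n^2/(2a)$, use $|\cos u|\le e^{-(1-\cos2u)/4}$ and (G2) at $2\xi$.
- For larger $\xi$, use the Gaussian factor, since $\delta\|\xi\|\ge n/2$.

By Fourier inversion, the density of $D(x)+\delta G$ at $z$ is
$$
(2\pi n)^{-p/2}\{e^{-\|z\|^2/(2n)}+O(1/\Lambda)\}.
$$
Since $a\le1$, this is at least $0.55(2\pi n)^{-p/2}$ on $\|z\|\le R$. The ball of radius $(1-\frac1{2p})R$ has volume at least $V/(2e)$, so it has probability at least $0.55/(4e\beta)$. Subtracting the negligible probability that $\delta\|G\|>R/(2p)$ proves the claim. ∎

### A.2 Proof of Theorem 3.1

Write $\Sigma=\Sigma_P$, $\gamma=r/n$ and $\theta_i=v_i^\top\Sigma^{-1}\mu$. If $\|\mu\|\le2\Lambda^{12}$, then $|\theta_i|\le8\Lambda^{13}/n\le\gamma$, so step 2 of Algorithm 1 is valid. After step 4 we have $\|\mu\|^2-\|S\|^2\le3\Lambda^{21}$, so step 5 is valid too.

Fix such a $\mu$, and consider a trial with no discarding. The numbers $K_{i,\pm}$ of draws of index $i$ with each sign are independent Poisson variables with means $(\gamma\pm\theta_i)/2$. Hence $S$ has a density $f_\mu$ with characteristic function $e^{\Psi_\mu}$, where
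$$
\Psi_\mu(\xi)=\sum_{i\in P}\big\{\gamma(\cos\xi^\top v_i-1)+\mathrm i\theta_i\sin\xi^\top v_i\big\}-\tfrac12\delta^2\xi^\top\xi .
$$
The target $\mu$ enters only through a phase, and enters it linearly. The next lemma exploits this.

**Lemma A.3.** *Let $\|s\|\le\Lambda^{12}$ and $B_s=\{\mu:\|\mu-s\|\le\Lambda^9\}$. If $\|z-s\|\le\Lambda^9/2$, then*
$$
\int_{B_s}f_\mu(z)\,d\mu=1+\widetilde O(1/n),\qquad
\int_{B_s}\mu f_\mu(z)\,d\mu=z+\widetilde O(1/n).
$$

*Proof.* The formula for $\Psi_\mu$ defines an entire function of $\xi$ for every $\mu\in\mathbb R^p$. For all such $\mu$, put
$$
g_\mu(z)=(2\pi)^{-p}\int_{\|\xi\|\le\Lambda^{-3}}e^{\Psi_\mu(\xi)-\mathrm i\xi^\top z}\,d\xi .
$$

**Step 1: $f_\mu(z)-g_\mu(z)$ is negligible for $\mu\in B_s$.** For real $\xi$ we have $|e^{\Psi_\mu(\xi)}|=e^{\Psi_0(\xi)}$. By (G2), this is at most $e^{-\Lambda^7}$ on $\Lambda^{-3}\le\|\xi\|\le n/\delta$, a set of volume $(n/a)^{O(p)}$. The integral over $\|\xi\|>n/\delta$ is at most $e^{-n^2/4}(4\pi/\delta^2)^{p/2}$.

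**Step 2: $g_\mu(z)$ is negligible, uniformly over $\mu\notin B_s$.** Put $d=\|\mu-z\|$ and $u=(\mu-z)/d$. Then $d\ge\Lambda^9/2$ and $\|\mu\|\le5\Lambda^3d$.

For real $\xi$ with $\|\xi\|\le\Lambda^{-3}$ and $0\le t\le\Lambda^{-6}$, write $\alpha_i=\xi^\top v_i$ and $b_i=t\,u^\top v_i$. At the complex point $\xi+\mathrm itu$, the exponent of the integrand has real part
$$
\gamma\sum_i(\cos\alpha_i\cosh b_i-1)-\sum_i\theta_i\cos\alpha_i\sinh b_i+t\,u^\top z-\tfrac12\delta^2(\|\xi\|^2-t^2).
$$
By (G1) and Cauchy–Schwarz,
$$
\gamma\sum_i(\cosh b_i-1)\le2\Lambda^2,\qquad
\sum_i\theta_ib_i=t\,u^\top\mu,\qquad
\sum_i|\theta_ib_i|\le2t\|\mu\|.
$$
Also $|\cos\alpha_i\sinh b_i-b_i|\le(\alpha_i^2+b_i^2)|b_i|\le5\Lambda^{-4}|b_i|$. Replacing $\cos\alpha_i\sinh b_i$ by $b_i$ therefore changes the real part by at most $50td/\Lambda\le td/2$. So the real part is at most
$$
-\gamma\sum_i(1-\cos\alpha_i)+3\Lambda^2-td/2. \tag{2}
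$$

Integrate first along the chords of the ball that are parallel to $u$. By Cauchy's theorem, replace each chord by the other three sides of a rectangle of imaginary height $\Lambda^{-6}$. On the top side, (2) is at most $3\Lambda^2-\Lambda^3/4$. On the vertical sides $\|\xi\|=\Lambda^{-3}$, so (G2) makes it at most $3\Lambda^2-\Lambda^7$. The resulting integral is negligible.

**Step 3: integration over $\mu$.** We have $\Psi_\mu(\xi)=\Psi_0(\xi)+\mathrm i\mu^\top\eta(\xi)$, where
$$
\eta(\xi)=\Sigma^{-1}\sum_{i\in P}v_i\sin\xi^\top v_i .
$$
Here $\eta(0)=0$ and $\|\eta'(\xi)-I\|\le4\Lambda^2\|\xi\|^2$. Thus $\eta$ maps the ball $\|\xi\|\le\Lambda^{-3}$ diffeomorphically onto a set containing the ball of half that radius. Changing variables gives
$$
g_\mu(z)=(2\pi)^{-p}\int J(\eta)e^{\mathrm i\mu^\top\eta}\,d\eta,
$$
where $J(\eta)=e^{\Psi_0(\xi)-\mathrm i\xi^\top z}/\det\eta'(\xi)$ on the image, and $J=0$ elsewhere.

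On the image, each of $\Psi_0(\xi)$, $\xi-\eta$ and $\det\eta'(\xi)-1$ is $\widetilde O(\|\eta\|^2)$. Moreover $\Psi_0\le0$, and $\det\eta'\ge1/2$ because $p\le\Lambda$. It follows that
$$
J(\eta)=1-\mathrm i\eta^\top z+\widetilde O(\|\eta\|^2).
$$
This also holds off the image, where $\|\eta\|\ge\Lambda^{-3}/2$.

Let $w(\mu)=e^{-\|\mu\|^2/(2n^2)}$. By Fubini's theorem and the Gaussian Fourier transform,
$$
\int w(\mu)g_\mu(z)\,d\mu=\mathbb EJ(G/n)=1+\widetilde O(n^{-2}),
$$
$$
\int\mu\,w(\mu)g_\mu(z)\,d\mu=\mathrm in\,\mathbb E[G\,J(G/n)]=z+\widetilde O(1/n).
$$
Since $\int(1+\|\mu\|)w(\mu)\,d\mu\le n^{O(p)}$, Steps 1 and 2 let us restrict both integrals to $B_s$ and replace $g_\mu$ by $f_\mu$, with negligible error. On $B_s$ we have $w=1+\widetilde O(n^{-2})$ and $f_\mu\ge0$, so $w$ can then be removed. ∎

We now prove the theorem. Let $\phi_\delta$ be the density of $\delta G$. Define a measure on the Poisson counts by
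$$
\mathbb M_s[h]=\int_{B_s}\mathbb E_\mu\big[h\,\phi_\delta(s-D(y))\big]\,d\mu .
$$
Lemma A.3 gives $\mathbb M_s[1]=1+\widetilde O(1/n)$.

A Poisson variable $U$ with mean $\ell$ satisfies $\mathbb E[Uh(U)]=\ell\,\mathbb E[h(U+1)]$. Applying this to $y_i=K_{i,+}-K_{i,-}$, and then Lemma A.3 at $z=s\pm v_i$, gives
$$
\begin{aligned}
\mathbb M_s[y_i]&=\tfrac12\int_{B_s}\big\{(\gamma+\theta_i)f_\mu(s-v_i)-(\gamma-\theta_i)f_\mu(s+v_i)\big\}\,d\mu\\
&=\tfrac12v_i^\top\Sigma^{-1}\{(s-v_i)+(s+v_i)\}+\widetilde O(n^{-2})\\
&=v_i^\top\Sigma^{-1}s+\widetilde O(n^{-2}).
\end{aligned}\tag{3}
$$

Let $\mathcal E$ be the event that $K\le r$, no index is repeated, and $\|s-D(y)\|\le\delta\Lambda$. We claim that
$$
\mathbb M_s[(1+K)\,\mathbb I_{\mathcal E^c}]=\widetilde O(1/n). \tag{4}
$$
The event $K>r$ contributes negligibly, because $K$ is Poisson with mean at most $r/2$, while $\phi_\delta\le e^\Lambda$ and $\operatorname{vol}(B_s)\le e^\Lambda$. So does the event $\|s-D(y)\|>\delta\Lambda$, on which $\phi_\delta\le e^{\Lambda-\Lambda^2/2}$. For repetitions, put $K_i=K_{i,+}+K_{i,-}$. Two applications of the Poisson identity and Lemma A.3 give $\mathbb M_s[K_i(K_i-1)]\le8\gamma^2$. Repetitions with $K\le r$ therefore contribute at most $8(1+r)N\gamma^2=\widetilde O(1/n)$. This proves (4).

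The acceptance probability in step 5 is $e^{-1}\varphi(S)/\varphi(\mu)$. One trial therefore returns $(s,y')$ with density
$$
e^{-1}\varphi(s)\,\mathbb M_s(\mathcal E\cap\{y=y'\}),\qquad\|s\|\le\Lambda^{12}.
$$
Its success probability is $e^{-1}\{1+\widetilde O(1/n)\}$. Summing the geometric series over trials gives
$$
\nu_{P,s}(y')=\kappa_P\,\mathbb M_s(\mathcal E\cap\{y=y'\}),\qquad\kappa_P=1+\widetilde O(1/n).
$$
The symmetry follows by negating $\mu$, $G$ and all signs. Parts 1 and 2 follow from (3), (4) and $\sum_i|y_i|\le K$.

For part 3, the Poisson identity gives
$$
\mathbb M_s\Big[\prod_{i\in T}K_i\Big]\le\gamma^{|T|}\sum_{\omega\in\{\pm1\}^T}\int_{B_s}f_\mu\Big(s-\sum_{i\in T}\omega_iv_i\Big)\,d\mu .
$$
If $|T|\le\Lambda^2$, each integral is $1+\widetilde O(1/n)$ by Lemma A.3. Otherwise it is at most $e^{2\Lambda}$. In both cases its product with $\kappa_P$ is at most $2^{|T|}$, which gives the bound $(4\gamma)^{|T|}$. ∎

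### A.3 Proof of Theorem 3.2

Put $b=v_i^\top Q_iv_i\le\zeta$ and $c=v_i^\top Q_iz$. Then
$$
\tfrac12\{H_i(z+v_i)+H_i(z-v_i)\}=H_i(z)e^{-b/2}\cosh c .
$$
The rank-one formulas for the inverse and the determinant give
$$
H_{i-1}(z)=H_i(z)\Big(1+\frac b{1-\zeta}\Big)^{-(1-\zeta)/2}\exp\Big\{\frac{c^2}{2(1-\zeta+b)}\Big\}\ge H_i(z)e^{-b/2}e^{c^2/2}.
$$
Since $\cosh c\le e^{c^2/2}$, the two probabilities in step 2 sum to at most one.

By (G1), $\lambda Q_0\preceq\lambda\{n(1-\Lambda^{-3})\}^{-1}I$. Hence
$$
H_0(z)\le(\lambda/n)^{p/2}e^{\zeta\Lambda}(1-\Lambda^{-3})^{-\Lambda}\le2(\lambda/n)^{p/2},
$$
so step 1 is valid.

Given $z_0$, the probabilities along a path telescope. The probability of returning $y$ is
$$
\tfrac12(n/\lambda)^{p/2}\,2^{-|P|}\exp\{-\|z_0+D(y)\|^2/(2\lambda)\}.
$$
Multiply by the density of $z_0$ and substitute $s=z_0+D(y)$. ∎

### A.4 Proof of Theorem 3.3

For $y\in\{0,\pm1\}^N$, put $\chi_y(x)=\prod_i(1+y_ix_i)$. This equals $2^{|\operatorname{supp}y|}$ if $x$ agrees with $y$ on its support, and zero otherwise. The effect of one bundle on uniform signs is described by
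$$
F_{P,s}(x)=\sum_y\nu_{P,s}(y)\chi_y(x).
$$

**Lemma A.4.** *Let $P$ be good and $\|s\|\le\Lambda^{12}$. There is a function $\Delta_{P,s}\ge0$ of $(x_i)_{i\in P}$, with negligible mean, such that*
$$
\Big|F_{P,s}(x)-1-s^\top\Sigma_P^{-1}\sum_{i\in P}x_iv_i\Big|\le\widetilde O(1/n)+\Delta_{P,s}(x).
$$

*Proof.* In the multilinear expansion of $F_{P,s}$, the coefficient of $\prod_{i\in T}x_i$ is $\sum_y\nu_{P,s}(y)\prod_{i\in T}y_i$. Parts 1 and 2 of Theorem 3.1 handle degrees zero and one.

Let $h=\sum_{d\ge2}h_d$ be the remainder, split by degree. Part 3 gives $\|h_d\|_2\le(4r/\sqrt n)^d$. Bonami's inequality states that a multilinear polynomial of degree $d$ in uniform signs satisfies $\|h_d\|_k\le(k-1)^{d/2}\|h_d\|_2$ for $k\ge2$ (O'Donnell, 2014, Chapter 9). With $k=\Lambda^2$,
$$
\|h\|_k\le\sum_{d\ge2}(4r\Lambda/\sqrt n)^d\le32r^2\Lambda^2/n=:t .
$$
Take $\Delta_{P,s}=|h|\,\mathbb I\{|h|>et\}$. Its mean is at most $t^k/(et)^{k-1}=te^{1-k}$. ∎

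Fix a good pairing. For $\mathbf s\in\mathcal G$, the joint effect of all bundles is
$$
F_{\mathbf s}(x)=\sum_{y^1,\dots,y^{m-1}}\ \prod_{j<m}\nu_{P_{j-1},s_j}(y^j)\chi_{y^j}(x),
$$
where $P_j=P_{j-1}\setminus\operatorname{supp}y^j$. Every pool in a nonzero term is good. The next lemma shows that this effect is almost constant on the acceptable set, whatever signed sums the solver produces.

**Lemma A.5.** *For every $\mathbf s\in\mathcal G$,*
$$
\mathbb E_x\big[\mathbb I_{\mathcal A}\,|F_{\mathbf s}-1|\big]\le\widetilde O(\sqrt{m/n})\,\mathbb P_x(\mathcal A).
$$

*Proof.* **Step 1: the linear terms nearly cancel.** Fix $x\in\mathcal A$ and a sequence of bundles of positive weight. Define
$$
E_j=\Sigma_{P_j}^{-1},\qquad d_j=D(x)-t_j,\qquad c_j=s_j^\top E_{j-1}d_{j-1}.
$$
Note that $c_j$ does not depend on $y^j$ or on later bundles. We have
$$
\|E_j\|\le2/n,\qquad\|E_j-E_{j-1}\|=\widetilde O(n^{-2}),\qquad\|d_j\|\le2\sqrt n,\qquad\|d_j-d_0\|=\widetilde O(\sqrt m).
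$$
In particular, $c_j=\widetilde O(n^{-1/2})$. Since $d_l=d_{l-1}-s_l$, summation by parts gives
$$
2\sum_{l\le j}c_l=d_0^\top E_0d_0-d_j^\top E_{j-1}d_j+\sum_{l=1}^{j-1}d_l^\top(E_l-E_{l-1})d_l+\sum_{l=1}^{j}s_l^\top E_{l-1}s_l .
$$
The first two terms together are $\widetilde O(\sqrt{m/n})$, and each sum is $\widetilde O(m/n)$. Thus, for every $j<m$,
$$
w_j:=\exp\Big(-\sum_{l\le j}c_l\Big)=1+\widetilde O(\sqrt{m/n}). \tag{5}
$$

**Step 2: add one bundle at a time.** On $\mathcal A$, put
$$
\Pi_j=\prod_{l\le j}\nu_{P_{l-1},s_l}(y^l)\chi_{y^l}(x),\qquad
\Phi_j(x)=\sum_{y^1,\dots,y^j}\Pi_jw_j,\qquad\Phi_0=1 .
$$
Summing over $y^j$ first gives
$$
\Phi_j-\Phi_{j-1}=\sum_{y^1,\dots,y^{j-1}}\Pi_{j-1}w_{j-1}\big\{e^{-c_j}F_{P_{j-1},s_j}(x)-1\big\}. \tag{6}
$$
If $\Pi_{j-1}\ne0$, then $x$ agrees with the earlier bundles, and $\|D(y^l)-s_l\|\le\delta\Lambda$ for $l<j$. So $\sum_{i\in P_{j-1}}x_iv_i$ is within $m\delta\Lambda\le1$ of $d_{j-1}$. By Lemma A.4 and $c_j^2=\widetilde O(1/n)$, the braces in (6) have absolute value at most $\widetilde O(1/n)+2\Delta_{P_{j-1},s_j}(x)$.

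For fixed earlier bundles, $\Pi_{j-1}$ and $\Delta_{P_{j-1},s_j}$ depend on disjoint coordinates of $x$. Also $w_{j-1}\le2$ on $\mathcal A$, and
$$
\sum_{y^1,\dots,y^{j-1}}\mathbb E_x\Pi_{j-1}\le\{1+\widetilde O(1/n)\}^m\le2 .
$$
The terms involving $\Delta$ therefore have negligible total expectation. By Lemma A.2, that expectation is at most $\mathbb P_x(\mathcal A)/n$.

Writing $e_j=\mathbb E_x[\mathbb I_{\mathcal A}|\Phi_j-1|]$, we obtain
$$
e_j\le e_{j-1}+\widetilde O(1/n)\{e_{j-1}+\mathbb P_x(\mathcal A)\},\qquad e_0=0 .
$$
Hence $e_{m-1}\le\widetilde O(m/n)\,\mathbb P_x(\mathcal A)$. All terms of $\Phi_{m-1}$ are nonnegative, so (5) gives $F_{\mathbf s}=\{1+\widetilde O(\sqrt{m/n})\}\Phi_{m-1}$ on $\mathcal A$. ∎

We complete the proof of the theorem in three steps.

**Step 1: the solver.** Let $A(\sigma\mid\mathbf s)$ be the probability that step 4 of Algorithm 3 returns $\sigma$ when $(S_1,\dots,S_m)=\mathbf s$. Write $\sigma\mathbf s=(\sigma_js_j)_j$, and define
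$$
\Omega(d\mathbf s)=\mathbb I_{\mathcal G}(\mathbf s)\sum_\sigma A(\sigma\mid\sigma\mathbf s)\prod_{j=1}^m\varphi(s_j)\,d\mathbf s .
$$
The total mass $\rho'$ of $\Omega$ is the probability that the check in step 5 passes when the $S_j$ are independent with density $\varphi$. It does not depend on the pairing.

For such inputs, the first condition defining $\mathcal G$ fails with negligible probability. When it holds and the solver succeeds, the second condition holds too.

For the third condition, note that the shuffled input is independent of the shuffle. Given the solver's input and output, the signed vectors therefore occur in uniformly random order. Hoeffding's (1963) inequality for sampling without replacement says that a sum of $j$ sampled values in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2jb^2)}$. Apply it to each coordinate with $b=\Lambda^{12}$ and $t=\Lambda^{13}\sqrt m$. Except with negligible probability, $\|t_j-jt_m/m\|\le\Lambda^{13}\sqrt{pm}$ for all $j$. Together with the second condition, this implies the third. Since $\rho\ge e^{-\Lambda}$, we conclude that $\rho'\ge\rho/2$.

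**Step 2: one round with a good pairing.** By Theorems 3.1 and 3.2, the variables $(S_j,y^j)_{j\le m}$ have joint density
$$
\beta\,2^{-|P_{m-1}|}\,\mathbb I\{\|D(y^m)-s_m\|\le R^+\}\prod_{j\le m}\varphi(s_j)\prod_{j<m}\nu_{P_{j-1},s_j}(y^j). \tag{7}
$$
The pools depend only on supports. Hence (7) is unchanged when any $(s_j,y^j)$ is negated.

Let $q(x)$ be the probability that the round returns $x\in\mathcal A$. For each $\sigma$, change variables from $(s_j,y^j)$ to $(\sigma_js_j,\sigma_jy^j)$. In the new variables, $x=\sum_jy^j$ and $\mathbf s\in\mathcal G$. The indicator in (7) then equals one, because
$$
\|D(y^m)-s_m\|\le\|D(x)\|+\|t_m\|+\sum_{j<m}\|D(y^j)-s_j\|\le R+\Lambda^{12}\sqrt{2ma}+m\delta\Lambda\le R^+ .
$$
Also, $2^{-|P_{m-1}|}$ times the indicator that $x$ agrees with $y^1,\dots,y^{m-1}$ equals $2^{-N}\prod_{j<m}\chi_{y^j}(x)$. We obtain the exact formula
$$
q(x)=2^{-N}\beta\int F_{\mathbf s}(x)\,\Omega(d\mathbf s).
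$$
Lemma A.5 now gives
$$
\sum_{x\in\mathcal A}\big|q(x)-2^{-N}\beta\rho'\big|\le\widetilde O(\sqrt{m/n})\,\beta\rho'\,\mathbb P_x(\mathcal A). \tag{8}
$$

**Step 3: averaging over the pairing.** Let $\mathsf Q$ be the sub-probability law of the assignment returned by one round. Averaging the weights $2^{-N}\beta\rho'\,\mathbb I_{\mathcal A}$ over all pairings gives $\beta\rho'$ times complete randomization restricted to $\mathcal W_a$. Call this measure $\mathsf Q^*$. Its mass is $\tau=\beta\rho'p_a$.

Lemmas A.1 and A.2 give $\tau\ge\rho/50$. In particular $\mathcal W_a$ is nonempty, and $\mathsf Q^*=\tau\,\mathrm{Unif}(\mathcal W_a)$. By (8),
$$
\|\mathsf Q-\mathsf Q^*\|_1\le\widetilde O(\sqrt{m/n})\,\tau+(1+\beta)\,\mathbb P(\text{the pairing is not good}).
$$
The last term is negligible, whereas $\tau\sqrt{m/n}\ge e^{-2\Lambda}/50$. For large enough $C$, the whole bound is therefore at most $\varepsilon\tau/2$.

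It follows that a round completes with probability at least $\tau/2\ge\rho/100$. Rounds are independent, so the output law is $\mathsf Q/\|\mathsf Q\|_1$. Its total variation distance from $\mathrm{Unif}(\mathcal W_a)$ is at most $\|\mathsf Q-\mathsf Q^*\|_1/\tau\le\varepsilon$.

Finally, each bundle and each update of $\Sigma_P$ costs $\widetilde O(1)$ operations. Standardization, pairing and Algorithm 2 cost $\widetilde O(n)$. ∎

### A.5 Proofs for Section 4

*Proof of Proposition 4.1.* Regularity is unchanged by invertible affine maps of the covariates, so assume mean zero and identity covariance. The tail bound gives $\mathbb E\|S_{XX}-I\|_F^2=O_B(p^2/n)$. With probability tending to one, $\|S_{XX}-I\|\le1/2$ and all coordinates of all $X_i$ are at most $3B\log n$ in absolute value. This gives (R1) for large $C_B$.

Let $\psi$ be the characteristic function of $X_1$, and put $t=\|\xi\|$. Then $1-|\psi(\xi)|^2=\mathbb E(1-\cos tU)$, where $U$ is the difference of two independent copies of a unit projection. It has density at most $B$, and $\mathbb P(|U|\le2)\ge1/2$ by Chebyshev's inequality.

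Put $h=\min(t,1)/(24B)$. The points $u\in[-2,2]$ for which $tu$ is within $h$ of $2\pi\mathbb Z$ form a set of length at most $6h/\min(t,1)=1/(4B)$. Therefore $1-|\psi(\xi)|^2\ge(1-\cos h)/4$. For large $n$, it follows that $|\psi(\xi)|\le1-2\Lambda^{-3}$ whenever $\|\xi\|\ge1/(2\Lambda)$.

Apply Hoeffding's inequality on a $1/n$-net of $\{\|\xi\|\le2n^2/a\}$. The net has $e^{O(\Lambda)}$ points, and $n\ge\Lambda^{10}$. The empirical and population characteristic functions are $\Lambda$-Lipschitz on the event above. With probability tending to one, they therefore differ by at most $\Lambda^{-3}$ on the whole ball. Centering does not change their moduli, and $S_{XX}^{-1/2}$ changes norms by a factor between $1/2$ and $2$. This proves (R2). ∎

*Proof of Corollary 4.2.* Take $\Lambda=\max\{C_B\,p\log(n/a),\log(1/\rho)\}=n^{o(1)}$. Condition (1) holds for large $n$. Apply Proposition 4.1 and Theorem 3.3. ∎

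*Proof of Corollary 4.3.* A sampler is a search algorithm, so $\alpha_{\rm search}\le\alpha_{\rm sample}$.

Conversely, suppose that search is possible at exponent $\alpha$. This gives a polynomial-time solver of size $m=2\lceil k^\alpha\rceil$ that has accuracy $a_k$ with probability $1/2$. For any $\alpha'>\alpha$, Corollary 4.2 applies with $n=2\lceil k^{\alpha'}\rceil$. Stopping Algorithm 3 after $n$ rounds makes its running time polynomial and changes its output law by $o(1)$. Hence $\alpha_{\rm sample}\le\alpha'$. ∎

## Appendix B. Additional Related Work

### B.1 Balanced Designs and Markov Chains

The Gram–Schmidt walk (Harshaw et al., 2024) and the Ising construction of Guo et al. (2026) produce balanced random signs, with laws different from $\mathrm{Unif}(\mathcal W_a)$. Mikulincer and Sohn (2025) prove rapid mixing under a rank-one quadratic penalty, in a range where a single flip has small energy cost. These works analyze particular algorithms. Theorem 3.3 applies at thresholds far below the size of a single move, provided that some solver reaches them.

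### B.2 Reductions from Sampling to Search

Jerrum et al. (1986) obtain nearly uniform generation from an NP oracle. Gentry et al. (2008) sample lattice points from a short basis, and Stephens-Davidowitz (2016) reduces discrete Gaussian sampling to exact lattice problems. Our oracle solves only average-case instances of the same balancing problem, and the output must be an equal split.

Several of our tools have precedents. Giving an oracle random combinations of the input goes back to Ajtai (1996). Brakerski et al. (2020) and Dinur et al. (2021) disguise inputs so that a malicious $k$-SUM oracle cannot keep returning useless answers. Vafa and Vaikuntanathan (2025) use average-case balancing solvers to solve lattice problems. Those reductions aim to find solutions, and do not make the output uniform on the solution set.

Cancelling a known density by rejection is the idea behind the correction of Lu, Zhang and Zhu (2026), and Lyubashevsky (2012) uses rejection to make a visible vector Gaussian. Linearly biased signs appear in Alweiss et al. (2021). Algorithm 2 follows the method of sequential rejection against an upper bound used by Huber (2006). To our knowledge, the linear-response property in Theorem 3.1, and its use to remove the influence of an arbitrary solver, are new.
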